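# Superexponentially convergent cone approximations for the maximum probability shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Lisser bounded the maximum probability shortest path problem by a mixed-integer second-order cone program built from $N$ tangents, and stated that the bound converges as $N\to\infty$. Its worst-case error is at least of order $N^{-2}$. We keep their assumptions: the $K$ resources are independent and normal, with arbitrary means and covariances, and an optimal path meets each limit with probability at least $1/2$. We show that $N$ three-dimensional cones per resource reduce the error in the log-probability to $K\exp(-\Omega(N^2/\ln^2N))$. With $N$ linear inequalities and auxiliary variables in place of these cones, the error is $K\exp(-\Omega(N/\ln^2N))$, and no linear approximation of this form can beat $\exp(-O(N))$. The proof shows that every analytic function with positive second derivative on a compact interval can be approximated within $\varepsilon$ by $O(\sqrt{\ln(1/\varepsilon)})$ cones. This order is optimal in the worst case over such functions.

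**Keywords:** Stochastic programming; Joint chance constraints; Second-order cone programming; Extended formulations

## 1. Introduction

In the resource constrained shortest path problem, each arc of a network has a cost and consumes several resources. When the consumptions are random, one may ask for a path within a cost budget that is most likely to respect all resource limits. Nikolova et al. [13] studied one normally distributed resource without a budget. Cheng and Lisser [7] introduced the version with a budget and $K$ independent normal resources, which they call SRCSP.

The joint probability can be expressed through one convex function of one variable, the quantile $y\mapsto F^{-1}(e^{-y})$, where $F$ is the standard normal distribution function. Cheng and Lisser [6] replaced this function by piecewise linear ones to obtain second-order cone programs (SOCPs). Cheng, Houda and Lisser [5] extended the approach to dependent rows. For SRCSP, Theorem 4.1.2 of [7] states that $N$ tangents give an upper bound which converges to the optimum. No rate is given, and the worst-case rate cannot be better than $N^{-2}$ (see Section 5). A related line of work [7,9,20] gives conditions for the continuous feasible set to be convex.

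Much faster approximations are known for some functions that have a symmetry or a functional equation. Ben-Tal and Nemirovski [4] approximated the disc within $\varepsilon$ by $O(\ln(1/\varepsilon))$ linear inequalities. Fawzi, Saunderson and Parrilo [8] approximated the logarithm by $O(\sqrt{\ln(1/\varepsilon)})$ cones, and Ye and Xie [18] studied the exponential cone. Scheiderer [16] proved that every closed convex semialgebraic planar set has a second-order cone representation. We know of no earlier linear or second-order cone approximation of the normal quantile whose size is polylogarithmic in $1/\varepsilon$.

In this paper we construct such approximations. Our main result, Theorem 4.2.1, strengthens Theorem 4.1.2 of [7] under the same assumptions. The table compares the numbers of constraints needed for an error $\varepsilon$ per resource, with $\nu=\ln(1/\varepsilon)$.

| Approximation | Number of constraints |
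|---|---|
| Tangents [6,7] | $\Omega(\varepsilon^{-1/2})$ |
| Linear inequalities with auxiliary variables | $O(\nu\ln^2\nu)$, and $\Omega(\nu)$ are necessary |
| Three-dimensional cones | $O(\sqrt\nu\,\ln\nu)$ |

Thus the conic approximation converges faster than any linear one can. These results concern the size and accuracy of the formulation, which still contains the binary path variables.

Section 2 states the problem. Section 3 treats general analytic convex functions. Section 4 applies the results to SRCSP, and to the continuous feasible set when the means are zero. Section 5 gives lower bounds, and Section 6 concludes.

## 2. SRCSP formulation

Consider an acyclic digraph with $n$ arcs. Its source–sink paths are the vectors $x\in\{0,1\}^n$ that satisfy the flow equations $Mx=b$. The problem is

$$
\max\ p(x)=\Pr\{\tilde a_k^Tx\le d_k,\ k=1,\dots,K\}\quad\text{s.t.}\quad c^Tx\le C,\ \ Mx=b,\ \ x\in\{0,1\}^n. \tag{1}
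$$

The vectors $\tilde a_k$ are independent and normal, with means $\mu_k$ and positive semidefinite covariance matrices $V_k$. Let $p^*$ be the optimal value.

**Assumptions.** As in [7], some optimal path satisfies each resource constraint with probability at least $1/2$. Equivalently, it satisfies $\mu_k^Tx\le d_k$ for all $k$.

For a path satisfying these inequalities, put $\sigma_k(x)=(x^TV_kx)^{1/2}$ and $z_k(x)=(d_k-\mu_k^Tx)/\sigma_k(x)$, with $z_k(x)=\infty$ if $\sigma_k(x)=0$. Then

$$
-\ln p(x)=\sum_{k=1}^K h(z_k(x)),\qquad h=-\ln F,\quad h(\infty)=0. \tag{2}
$$

A set has *conic size* at most $N$ if it is an affine image of a set defined by linear equations and $N$ further constraints, each a linear inequality or a three-dimensional second-order cone constraint. Such a cone constraint is equivalent to positive semidefiniteness of a $2\times2$ matrix. *Linear size* is defined in the same way, with only linear inequalities allowed.

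Coefficients are real, as they are for tangents. For a planar set, eliminating the equations and redundant variables leaves at most $3N+2$ variables and $O(N^2)$ coefficients.

We use the standard disjunctive construction [1,3].

**Lemma 2.0.1.** *The convex hull of nonempty bounded sets of sizes $N_1,\dots,N_J$ has size at most $J+\sum_iN_i$. This holds for both conic and linear size.*

**Proof.** Multiply the constant terms of the $i$-th representation by a variable $\theta_i\ge0$, impose $\sum_i\theta_i=1$, and add the images. A block with $\theta_i=0$ contributes a recession direction of a bounded set, hence zero. □

## 3. Approximation of analytic convex functions

An *$\eta$-approximation* of a convex function $f$ on an interval $I$ is a set that contains the graph of $f$ and is contained in
$$\{(u,t):u\in I,\ t\ge f(u)-\eta\}.$$
We first treat the class $\mathcal F$ of functions on $[0,1]$ of the form

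$$
f(u)=u^2+\sum_{j\ge3}\alpha_ju^j,\qquad |\alpha_j|\le100^{-j}.
$$

For a polynomial $R$, let $\|R\|$ be the sum of the absolute values of its coefficients.

### 3.1. Second-order cone approximation

We combine moment variables and localizing matrices, as in Lasserre [10], with the splitting of Paterson and Stockmeyer [15], which evaluates a polynomial of degree $m^2$ with $O(m)$ nonscalar multiplications. The slack in the quadratic term will pay for all other errors of the relaxation.

**Lemma 3.1.1.** *For every integer $m\ge3$, each $f\in\mathcal F$ has a $4\cdot100^{-m^2}$-approximation of conic size at most $9m$.*

**Proof.** Let $\tilde f$ consist of the terms of $f$ of degree less than $m^2$, so that $|f-\tilde f|\le2\cdot100^{-m^2}$. It suffices to represent the epigraph of $\tilde f$ exactly and then lower it by this amount.

For $1\le i<m$, set

$$
\lambda_i=10^{-im},\qquad q_i(u)=\frac1{2\lambda_i}\sum_{j=0}^{m-1}\alpha_{im+j}u^j,
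$$

and let $q_0(u)=\sum_{j=3}^{m-1}\alpha_ju^j$. Then $\|q_i\|\le\lambda_i$ for $i\ge1$. With sums over $1\le i<m$, we have

$$
\tilde f=u^2+q_0-\sum_iq_i^2-\sum_i\lambda_i^2u^{2im}+\sum_i\big(q_i+\lambda_iu^{im}\big)^2. \tag{3}
$$

Introduce variables $X_0,\dots,X_{2m}$ and $Y_0,\dots,Y_{2m}$ with
$$X_0=Y_0=1,\qquad Y_1=X_m,\qquad Y_2=X_{2m},\qquad 0\le X_1\le1.$$
For $Z\in\{X,Y\}$, let $L_Z$ be the linear functional with $L_Z(u^j)=Z_j$. For both sequences and both signs, impose

$$
\begin{pmatrix}Z_0\pm Z_j&Z_1\pm Z_{j+1}\\ Z_1\pm Z_{j+1}&Z_2\pm Z_{j+2}\end{pmatrix}\succeq0,\qquad j=1,\dots,2m-2. \tag{4}
$$

Finally, impose

$$
t\ge X_2+L_X\Big(q_0-\sum_iq_i^2\Big)-\sum_i\lambda_i^2Y_{2i}+\sum_i\big(L_X(q_i)+\lambda_iY_i\big)^2. \tag{5}
$$

This takes $9m-9$ cones and three inequalities. We claim that the projection onto $(X_1,t)$ is the epigraph of $\tilde f$.

For $a\in[0,1]$, the choice $X_j=a^j$, $Y_j=a^{jm}$ satisfies (4), and by (3) it turns (5) into $t\ge\tilde f(a)$.

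Conversely, take a feasible point. For either sequence put $z=Z_1$ and $v_Z=Z_2-z^2$. The upper left entries in (4) give $|Z_j|\le1$ for $j\le2m-2$. Testing (4) with the vector $(-z,1)$ gives $v_Z\ge0$ and

$$
\big|L_Z\big(u^j(u-z)^2\big)\big|\le v_Z,\qquad 0\le j\le2m-2. \tag{6}
$$

From the identity

$$
u^j-z^j-jz^{j-1}(u-z)=(u-z)^2\sum_{l=0}^{j-2}(j-1-l)z^{j-2-l}u^l
$$

we obtain

$$
|Z_j-z^j|\le\binom j2v_Z,\qquad j\le2m. \tag{7}
$$

Write $a=X_1$ and $v=v_X$. The polynomial $(u^m-a^m)^2/(u-a)^2$ has degree $2m-2$ and norm at most $m^2$. Hence (6) gives
$$v_Y\le L_X\big((u^m-a^m)^2\big)\le m^2v.$$
Applying (7) to both sequences, we get

$$
|Y_i-a^{im}|\le\binom i2m^2v+i\binom m2v=\binom{im}2v. \tag{8}
$$

Now compare the right side of (5) with (3) at $u=a$. Its first term is $a^2+v$. By (7) and (8), the other terms differ from their counterparts by at most:

- $v\sum_{j\ge3}j^2100^{-j}$ for $q_0$;
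- $2m^2\lambda_i^2v$ for $q_i^2$;
- $2(im)^2\lambda_i^2v$ for $\lambda_i^2u^{2im}$;
- $4(im)^2\lambda_i^2v$ for the $i$-th square.

For the last estimate, both quantities being squared have absolute value at most $2\lambda_i$, and they differ by at most $(im)^2\lambda_iv$. The total error is at most $9v\sum_{j\ge3}j^2100^{-j}\le v$. Therefore $t\ge\tilde f(a)$. □

### 3.2. Piecewise linear approximation

Following Yannakakis [17], we obtain a linear representation by writing the gaps between a function and its tangents as nonnegative combinations of a few fixed functions. As in [4], the construction proceeds scale by scale. Periodic functions take the place of the symmetries used there.

**Lemma 3.2.1.** *For every integer $\nu\ge2$, each $f\in\mathcal F$ has a $(\nu+3)2^{-\nu}$-approximation of linear size $O(\nu\ln\nu)$. For $f(u)=u^2$, size $O(\nu)$ suffices.*

**Proof.** Put $D_0=\nu+2$ and $D_i=2+\lceil\nu/i\rceil$ for $1\le i\le\nu$. If $f=u^2$, take all $D_i=2$ instead. Let $\tilde f$ be the truncation of $f$ to degree $D_0$, so that $|f-\tilde f|\le2^{-\nu}$.

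*Test functions.* Let $\ell_i=100^{-i}$. An *$i$-cell* is an interval $[j\ell_{i+1},(j+1)\ell_{i+1})$ with $j\in\mathbb Z$. We give it the affine coordinate $w\in[0,1)$. Two $i$-cells are equivalent if they differ by a multiple of $\ell_{i-1}$, so there are $10^4$ classes.

For every $1\le i\le\nu$, every class of $i$-cells and every $0\le j\le D_{i-1}$, take the two functions on $[0,1)$ that equal $1\pm w^j$ on the cells of the class and vanish elsewhere. These *test functions* are nonnegative. Their number is $O(\sum_iD_i)$, which is the claimed size.

For a polynomial $R(w)$ on a cell, let $\operatorname{low}(R)$ be its constant coefficient minus the sum of the absolute values of its other coefficients. If $\operatorname{low}(R)\ge0$, then $R$ is a nonnegative combination of the polynomials $1\pm w^j$ with $j\le\deg R$. Also, $\operatorname{low}(R-R')\ge\operatorname{low}(R)-\|R'\|$. Norms on cells refer to the coordinate $w$.

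*Decomposition.* Fix $a\in[0,1]$ and write

$$
P_0(u)=\tilde f(u)-\tilde f(a)-\tilde f'(a)(u-a)=\sum_{j\ge2}\beta_j(u-a)^j.
$$

We claim that $P_0+(\nu+1)2^{-\nu}$ is a nonnegative combination of test functions.

We have $|\tilde f(u)-u^2|<1$ for complex $|u|\le11$. Cauchy's estimates therefore give $|\beta_2-1|\le10^{-2}$ and $|\beta_j|\le10^{-j}$ for $j\ge3$. Let $P_i$ be the sum of the terms of $P_0$ with $j\le D_i$.

Let $U_0=[0,1)$, and let $\psi_0$ be the $1$-periodic function equal to $P_0$ on $U_0$. For $i\ge1$, let $U_i$ be the union of the $i$-cells meeting $[a-\ell_i/8,a+\ell_i/8]$. Let $\psi_i$ be the $\ell_i$-periodic function equal to $P_i$ on $U_i$ and to $\ell_i^2/128$ outside $U_i+\ell_i\mathbb Z$.

Consider an $i$-cell, of length $\ell=\ell_{i+1}$, whose left endpoint is at distance $\rho$ from $a$. If it lies in $U_i$, then $\rho+\ell\le\ell_i/4$, so on this cell

$$
\|P_i\|\le\sum_j|\beta_j|(\rho+\ell)^j\le\frac{\ell_i^2}{10},\qquad
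\|P_{i-1}-P_i\|\le\sum_{j>D_i}|\beta_j|\ell_i^j\le2^{-\nu}. \tag{9}
$$

In particular, $\|\psi_i\|\le\ell_i^2/10$ on every $i$-cell. If instead the cell lies in $U_{i-1}\setminus U_i$, then $12.5\,\ell=\ell_i/8\le\rho\le1$, and

$$
\operatorname{low}(P_{i-1})\ge0.9\rho^2-\sum_j|\beta_j|\big((\rho+\ell)^j-\rho^j\big)\ge0.9\rho^2-3\ell(\rho+\ell)\ge\frac{\rho^2}2. \tag{10}
$$

The function $\psi_{i-1}-\psi_i$ is the same polynomial in $w$ on equivalent $i$-cells, and its degree is at most $D_{i-1}$. We check that $\operatorname{low}(\psi_{i-1}-\psi_i)\ge-2^{-\nu}$ for each class.

- If the class has no cell in $U_{i-1}$, then $\psi_{i-1}=\ell_{i-1}^2/128\ge\ell_i^2/10$.
- If it has a cell in $U_{i-1}\cap U_i$, use (9).
- If it has a cell in $U_{i-1}$ outside all translates of $U_i$, use (10) and $\rho^2/2\ge\ell_i^2/128$.
- If it has a cell in $U_{i-1}$ inside a nonzero translate of $U_i$, then $\rho\ge3\ell_i/4$. Use (10) and $\rho^2/2\ge\ell_i^2/10$.

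Thus each $\psi_{i-1}-\psi_i+2^{-\nu}$ is a nonnegative combination of test functions. So is $\psi_\nu+2^{-\nu}$, because $\|\psi_\nu\|\le2^{-\nu}$ on every $\nu$-cell. Summing these functions proves the claim.

*The polyhedron.* Consider the linear functionals $L$ on the span of $1,u,\tilde f$ and the test functions. Impose
$$L(1)=1,\qquad 0\le L(u)\le1,\qquad t\ge L(\tilde f)-2^{-\nu},$$
and require $L$ to be nonnegative on every test function. Project onto $(L(u),t)$.

Point evaluations show that the projection contains the graph of $f$ over $[0,1)$. Being a polyhedron, it is closed and also contains the endpoint. Conversely, the claim with $a=L(u)$ gives $L(\tilde f)\ge\tilde f(a)-(\nu+1)2^{-\nu}$. Hence $t\ge f(a)-(\nu+3)2^{-\nu}$. □

### 3.3. The general case

**Theorem 3.3.1.** *Let $f$ be real on a compact interval $I$, with $f''\ge\beta>0$ there. Suppose that $f$ is holomorphic and bounded by $B$ within distance $\rho$ of $I$. For $\nu\ge2$, it has an $e^{-\nu}$-approximation of conic size $O(\sqrt\nu)$ and one of linear size $O(\nu\ln\nu)$. The constants depend only on $B,\beta,\rho$ and the length of $I$.*

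**Proof.** Divide $I$ into equal intervals $[u_0,u_0+\ell]$ and write
$$f(u_0+\ell u)=f(u_0)+\ell f'(u_0)u+\tfrac12\ell^2f''(u_0)f_0(u).$$
By Cauchy's estimates, the coefficient of $u^j$ in $f_0$ has absolute value at most $2B\rho^{-j}\ell^{j-2}/\beta$. If $\ell$ is small enough in terms of $B,\beta,\rho$, then $f_0\in\mathcal F$ and $\ell^2f''(u_0)/2\le1$.

Apply Lemma 3.1.1 or Lemma 3.2.1 on each interval, and intersect the result with a box containing that part of the graph. Then apply Lemma 2.0.1. The convex hull remains in the epigraph of $f-e^{-\nu}$, since that set is convex. □

## 4. SRCSP with joint probabilistic constraints

### 4.1. Approximation of the normal tail

Theorem 3.3.1 does not apply directly to $h$, whose domain is unbounded and whose curvature tends to zero. We split the tail into a few pieces that become uniformly regular after a change of variable. Two functions are treated together:

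- **Case 1:** $H(t)=h(t)$ on $[t_0,t_\infty)=[0,\infty)$.
- **Case 2:** $H(t)=h(-1/t)$ on $[t_0,t_\infty)=[-1/\sqrt2,0)$.

Both decrease to $H(t_\infty)=0$. An *$\varepsilon$-envelope* of $H$ is a pair $(T,Q)$, with $t_0\le T<t_\infty$ and $Q\subset\mathbb R^2$, such that

$$
Q\subset\{(t,y):t_0\le t\le T,\ y\ge H(t)-\varepsilon\}, \tag{11}
$$

$$
(\min\{t,T\},H(t))\in Q\quad\text{for all }t\in[t_0,t_\infty]. \tag{12}
$$

**Theorem 4.1.1.** *In both cases and for every $\nu\ge2$, $H$ has an $e^{-\nu}$-envelope of conic size $O(\sqrt\nu\ln\nu)$ and one of linear size $O(\nu\ln^2\nu)$. The constants are absolute.*

**Proof.** Let $g=H^{-1}$, $z=h^{-1}(y)$ and $\lambda=F'(z)/F(z)$. Since $h'=-\lambda$ and $\lambda'=-\lambda(z+\lambda)$,

$$
g''(y)=\frac{z+\lambda}{\lambda^2}\ \text{ in Case 1},\qquad
g''(y)=\frac{z^2+z\lambda-2}{\lambda^2z^3}\ \text{ in Case 2}.
$$

Both are positive, because $z\ge0$ and $z\ge\sqrt2$ respectively. Hence $H$ is convex. Moreover $|H'|$ equals $\lambda$ or $z^2\lambda$, so $H$ is $1$-Lipschitz.

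*Uniform regularity.* As $|z|\to\infty$ in the sector $|\arg z|\le\pi/6$, we have uniformly
$$1-F(z)=\frac{e^{-z^2/2}}{z\sqrt{2\pi}}\,(1+o(1));$$
see [14, §7.12]. This tends to zero. Hence $h(z)=\kappa(z)e^{-z^2/2}/(z\sqrt{2\pi})$, where $\kappa$ is holomorphic for large $|z|$ in the sector and tends to $1$. For large $W$, define on the disc $|u-5/2|<1$

$$
s_W(u)=u^2+\frac2W\Big(\ln\big(u\sqrt{2\pi W}\big)-\ln\kappa\big(u\sqrt W\big)\Big).
$$

For real $u$ this equals $-(2/W)\ln h(u\sqrt W)$.

As $W\to\infty$, the functions $s_W$ converge uniformly to $u^2$, which is injective on the disc. By Rouché's theorem, for large $W$ they have holomorphic inverses $u_W$ on a fixed neighbourhood of $[4,8]$, and $u_W(s)\to\sqrt s$ uniformly there. By conjugation symmetry, $u_W$ is real on $[4,8]$.

For $r\in I=[e^{-4},e^{-2}]$, put

$$
f_W(r)=\begin{cases}W^{-1/2}g(r^W)=u_W(-2\ln r)&\text{in Case 1},\\ W^{1/2}g(r^W)=-1/u_W(-2\ln r)&\text{in Case 2}.\end{cases}
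$$

On a complex neighbourhood of $I$, these functions converge uniformly to $u$ and $-1/u$ respectively, where $u=\sqrt{-2\ln r}$. The second derivatives of the limits are
$$\frac{u^2-1}{r^2u^3}\qquad\text{and}\qquad\frac{u^2-3}{r^2u^5}.$$
They are positive on $I$, where $u^2\ge4$. So there is a power of two $W_0$, with $e^{-2W_0}<H(t_0)$, such that Theorem 3.3.1 applies to all $f_W$ with $W\ge W_0$, with the same constants.

*Construction.* Put $\eta=e^{-\nu}/2$. Let $W_1$ be the least power of two with $W_1\ge W_0$ and $e^{-4W_1}\le\eta$. Then $W_1=O(\nu)$. Set $T=g(e^{-4W_1})$. The range $[H(T),H(t_0)]$ is the union of the $O(\ln\nu)$ intervals

$$
[e^{-2W_0},H(t_0)]\qquad\text{and}\qquad[e^{-4W},e^{-2W}],\quad W=W_0,2W_0,\dots,W_1.
$$

For each interval we construct a set containing the points $(g(y),y)$ with $y$ in that interval. Every point $(t,y)$ of this set will satisfy

$$
t\ge g(y')-\eta,\qquad y\ge y'-\eta\qquad\text{for some }y'\text{ in the interval}. \tag{13}
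$$

For the first interval, apply Theorem 3.3.1 to $g$.

For the interval with $W=2^j$, introduce a variable $r\in I$, which will give $y'=r^W$. Require $(r,t)$ to lie in an $\eta$-approximation of $r\mapsto g(r^W)$, obtained by rescaling an $(\eta/\sqrt W)$-approximation of $f_W$. Then introduce $r_0=r,r_1,\dots,r_j=y$.

- In the conic construction, impose $r_{l+1}\ge r_l^2$ for $l<j$. This gives $y\ge r^W$.
- In the linear construction, put each $(r_l,r_{l+1})$ in an $(\eta/W)$-approximation of the square on $[0,1]$. Each has size $O(\nu)$ by Lemma 3.2.1. Induction gives $r_l\ge r^{2^l}-(2^l-1)\eta/W$, so $y\ge r^W-\eta$.

In both constructions the values $r_l=r^{2^l}$ are feasible, and (13) holds. Each set has conic size $O(\sqrt\nu)$ or linear size $O(\nu\ln\nu)$, respectively.

Intersect these sets with $[t_0,T]\times[0,H(t_0)]$. Let $Q$ be the convex hull of the resulting sets and the point $(T,0)$. Lemma 2.0.1 gives the claimed sizes, and (12) holds by construction.

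Since $H$ is decreasing and $1$-Lipschitz, (13) implies $H(t)\le y'+\eta\le y+2\eta$. The point $(T,0)$ also satisfies $H(t)\le y+2\eta$. Convexity of $H$ now gives (11). □

### 4.2. Relaxation of SRCSP

Given an envelope $(T,Q)$ of $h$, consider the mixed-integer SOCP

$$
\begin{aligned}
\min\quad&\sum_{k=1}^Ky_k\\
\text{s.t.}\quad&(\zeta_k^TV_k\zeta_k)^{1/2}\le d_k-\mu_k^Tx,&&k=1,\dots,K,\\
&(t_k,y_k)\in Q,&&k=1,\dots,K,\\
&0\le\zeta_{ki}\le Tx_i,\quad t_k-T(1-x_i)\le\zeta_{ki}\le t_k,&&\text{all }k,i,\\
&c^Tx\le C,\quad Mx=b,\quad x\in\{0,1\}^n.
\end{aligned} \tag{14}
$$

The inequalities for $\zeta_{ki}$ are the usual linearization of a product [11]. No binary variables are added. Only one copy of $Q$ is used per resource, whereas program (15) of [7] repeats the tangents for every resource and every arc.

**Theorem 4.2.1.** *There are absolute constants $\gamma>0$ and $N_0$ with the following property. For every $N\ge N_0$, there is a pair $(T,Q)$, independent of the instance and with $Q$ of conic size at most $N$, such that for every instance satisfying the assumptions of Section 2,*

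$$
p(\hat x)\le p^*\le e^{-y^*}\le e^{K\varepsilon_N}p(\hat x),\qquad\varepsilon_N=\exp\Big(-\frac{\gamma N^2}{\ln^2N}\Big).
$$

*Here $y^*$ is the optimal value of (14), and $\hat x$ is an optimal path of (14). The same statement holds with $Q$ of linear size at most $N$ and $\varepsilon_N=\exp(-\gamma N/\ln^2N)$.*

**Proof.** Apply Case 1 of Theorem 4.1.1 with $\nu=\ln(1/\varepsilon_N)$. For a sufficiently small $\gamma$ and all large $N$, the size is at most $N$.

For binary $x$ and $0\le t_k\le T$, the linearization is equivalent to $\zeta_k=t_kx$. The first constraint of (14) then says that $\mu_k^Tx\le d_k$ and $t_k\le z_k(x)$.

Take an optimal path of (1) as in the assumptions. By (12), the choice $t_k=\min\{z_k(x),T\}$, $y_k=h(z_k(x))$ is feasible. By (2), $y^*\le-\ln p^*$.

Conversely, by (11) and the monotonicity of $h$, every feasible point of (14) satisfies
$$
\sum_ky_k\ge\sum_kh(t_k)-K\varepsilon_N\ge-\ln p(x)-K\varepsilon_N.
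$$
Taking $x=\hat x$ gives the last inequality of the theorem. The first holds because $\hat x$ is feasible for (1). □

The flow equations play no role in this proof. They may be replaced by any linear constraints on binary variables.

### 4.3. Continuous variables with zero means

Let $M(p)$ be the set of all $x\in\mathbb R^n$ for which the joint probability in (1) is at least $p$. Theorem 4.0.2 of [7] shows that $M(p)$ is convex when the means vanish and $p>F(\sqrt2)$. In this range we obtain a small representation with no integer variables.

**Theorem 4.3.1.** *Suppose that $\mu_k=0$ and $d_k>0$ for all $k$, and that $F(\sqrt2)\le p<1$. For $\nu\ge2$, there is a set $\widehat M$ with*
$$M(p)\subset\widehat M\subset M\big(p\exp(-Ke^{-\nu})\big)$$
*that is represented by $K$ cones of dimension $n+1$ and $O(K\sqrt\nu\ln\nu)$ cones of dimension at most three.*

**Proof.** Take a conic $e^{-\nu}$-envelope from Case 2 of Theorem 4.1.1. Let $\widehat M$ be the projection onto $x$ of the system
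$$\sigma_k(x)\le-d_kt_k,\qquad(t_k,y_k)\in Q\quad(k=1,\dots,K),\qquad\sum_ky_k\le-\ln p.$$
Put $s_k=-\sigma_k(x)/d_k$. If $x\in M(p)$, each individual probability is at least $F(\sqrt2)$, so $s_k\ge-1/\sqrt2$. By (12), we may take $t_k=\min\{s_k,T\}$ and $y_k=H(s_k)$.

Conversely, a feasible point has $t_k\le s_k$. By (11), $\sum_kH(s_k)\le-\ln p+Ke^{-\nu}$. The left side is minus the logarithm of the joint probability. □

## 5. Lower bounds

### 5.1. Linear approximations

A face-counting argument, as in [4], shows that the linear part of Theorem 4.2.1 is optimal up to the logarithmic factor in the exponent.

**Theorem 5.1.1.** *Fix $T$ and a set $Q$ of linear size $N$. Suppose that (14) gives a bound in $[p^*,e^\varepsilon p^*]$ for all instances of Section 2 with one arc and one resource. Then $\varepsilon=\Omega(4^{-N})$. For program (15) of [7] with any $N$ fixed tangents, the same requirement forces $\varepsilon=\Omega(N^{-2})$.*

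**Proof.** Take $\mu_1=0$, $V_1=1$ and $d_1=z\in[0,1]$. Let $v(z)$ be minus the logarithm of the bound, so that $h-\varepsilon\le v\le h$.

For (14), the epigraph of $v$ is a projection of a polyhedron with $N+O(1)$ inequalities. This polyhedron has $O(2^N)$ faces, and distinct edges of the projection have distinct faces as preimages. So $v$ has $O(2^N)$ linear pieces. For the tangent program it has $O(N)$ pieces.

On a piece of length $\ell$, comparing the midpoint with the endpoints gives $\varepsilon\ge(\ell^2/8)\min_{[0,1]}h''$. Apply this to the longest piece. □

### 5.2. Conic approximations

The conic bound of Section 3 is optimal for the class $\mathcal F$. The proof uses Vitushkin's method of counting the cubes that meet a semialgebraic set; see [19]. We also use Milnor's bound [12]: a subset of $\mathbb R^k$ defined by equations of degree at most two has at most $2\cdot3^{k-1}$ connected components.

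**Theorem 5.2.1.** *If every $f\in\mathcal F$ has an $\eta$-approximation of conic size $N\ge1$, then $\eta\ge\exp(-O(N^2))$.*

**Proof.** We may assume $\eta>0$. Write an approximation of $f$ as
$$\{(\xi(w),\tau(w)):Aw+b\in\mathcal K\}.$$
Here $w\in\mathbb R^{3N+2}$, the maps $\xi,\tau$ are affine, and $\mathcal K$ is a product of $N$ three-dimensional cones. Consider the programs

$$
\min\{\tau(w)+3s:\ Aw+b\in\mathcal K,\ \|w\|_\infty\le R,\ |\xi(w)-u|\le s\}. \tag{15}
$$

Apart from $u$, their data consist of $q=O(N^2)$ real numbers. Put $m=2q$, and let $u$ range over the nodes $u_l=(m+l)/(2m)$, $1\le l\le m$.

Since $f$ is $3$-Lipschitz, for large $R$ the $l$-th optimal value lies in $[f(u_l)-\eta,f(u_l)]$. Add to $b$ a small interior vector of $\mathcal K$. The programs become strictly feasible, and by compactness their values remain within $2\eta$ of $f(u_l)$. By conic duality [3], each now has a primal–dual optimal pair with zero gap.

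Let $\Sigma\subset\mathbb R^m$ be the set of vectors of optimal values, over all data for which all $m$ programs have such pairs. It is the image of a semialgebraic subset of $\mathbb R^q$ under a semialgebraic map, so $\dim\Sigma\le q$.

With slack variables, the optimality conditions are quadratic equations in $O(mN)$ variables, including the data. The set $\Sigma$ is a projection of their solution set. By Milnor's bound, $\Sigma$ and each section obtained by fixing some coordinates have at most $2^{O(mN)}$ components.

Next, the vectors $(f(u_l))_{l\le m}$ with $f\in\mathcal F$ contain a cube of side $\sigma=e^{-O(m)}$. To see this, take $f=u^2+u^3P(u)$ with $\deg P<m$. The Lagrange basis polynomials for the nodes have norm at most
$$\frac{(4m)^{m-1}}{(l-1)!\,(m-l)!}=e^{O(m)},$$
so values $|P(u_l)|\le e^{-O(m)}$ can be prescribed freely while keeping $f\in\mathcal F$.

Inside this cube, place a grid of $G^m$ closed cubes of side $\sigma/(2G)$. After a generic translation, $\Sigma$ meets no grid flat of codimension greater than $q$. If $\eta<\sigma/(8G)$, then $\Sigma$ meets every small cube.

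For each small cube, choose a face of least dimension that meets $\Sigma$. Its relative boundary misses $\Sigma$. Its relative interior therefore contains a whole component of the section of $\Sigma$ by its affine hull. There are at most $2^m(G+1)^q$ grid flats of codimension at most $q$, and each face belongs to at most $2^m$ cubes. Hence
$$G^m\le4^m(G+1)^q\,2^{O(mN)}.$$
Since $m=2q$, this fails for some $G=2^{O(N)}$. For that $G$ we must have $\eta\ge\sigma/(8G)=\exp(-O(N^2))$. □

## 6. Conclusions

Under the assumptions of [7], the tangents in the SOCP bound for SRCSP can be replaced by $O(\sqrt{\ln(1/\varepsilon)}\,\ln\ln(1/\varepsilon))$ small cones per resource, for an error $\varepsilon$ per resource. Linear inequalities achieve size $(\ln(1/\varepsilon))^{1+o(1)}$, and this exponent is optimal.

The conic lower bound concerns the class $\mathcal F$, so it leaves open whether the normal quantile itself admits a still smaller approximation. Our constants are large, and we have not tested the constructions numerically. Their conditioning and their effect on branch-and-bound remain to be studied.
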